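# Progressive hedging with player-specific probabilities: A sharp convergence threshold and its application to Cournot–Nash competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive hedging is studied for two-stage games with finitely many scenarios, in which each player averages with its own positive probabilities. This iteration is the inner loop of Hori and Yamashita's method for distributionally robust games. We measure disagreement by the spread $\Gamma$, the largest geometric mean of likelihood ratios around a cycle of players. There are two main results. (i) For given probabilities, the iteration converges on every solvable problem whose coupling has condition number at most $\kappa$ if and only if $(\sqrt\Gamma-1)(\sqrt\kappa-1)\le2$. The counterexamples have unbounded feasible sets. (ii) For the complementarity form of the $N$-firm capacity market with linear demand and quadratic costs, the largest spread that guarantees convergence is $1+4/\sqrt N+O(1/N)$. Beyond a bound of this form, a single market with a unique equilibrium defeats every rational penalty parameter from every rational starting point. With suitable scenario-dependent fixed costs, such a failure occurs for six firms sharing a Kullback–Leibler ball of any prescribed positive radius.

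**Keywords —** Progressive hedging; Two-stage distributionally robust games; Heterogeneous beliefs; Cournot–Nash competition

**Mathematics Subject Classification 2020 —** 90C33 · 90C15 · 91A15

## 1 Introduction

Progressive hedging solves a stochastic problem one scenario at a time, averages the resulting first-stage decisions, and adjusts multipliers to bring them into agreement. Rockafellar and Wets [11] introduced it for stochastic programming, and Rockafellar and Sun [10] proved its convergence for monotone stochastic variational inequalities. Their analysis uses one probability distribution, which makes the averaging step an orthogonal projection.

In a distributionally robust game, each player has its own worst-case distribution, even if all players share an ambiguity set. Hori and Yamashita [7] formulated two-stage games of this kind and proposed a method that alternates between updating these distributions and solving the game with the distributions fixed. For the second task they use progressive hedging, with each player's decisions averaged under that player's probabilities. They report experiments on a duopoly, give no convergence theorem, and leave the design of globally convergent algorithms open.

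The convergence theory has been extended in other directions (Table 1). Rockafellar [9] treated elicitable monotonicity, which Zhang et al. [16] used for two-stage quadratic games. Evens et al. [3] covered semimonotone operators by adding two relaxation parameters, and showed by an example that their parameter range is tight. Recent inexact variants [2, 17] retain a common distribution. Alizadeh et al. [1] study a gradient method for distributionally robust games under a monotonicity assumption. On the negative side, Gérard et al. [5] exhibited multiple equilibria in a risk-averse market, and Gangwani and Sinha [4] proved PPAD-completeness for finite games with certain coherent risk measures. To our knowledge, no earlier work determines how much disagreement progressive hedging tolerates.

**Table 1: Convergence results for progressive hedging and its relatives**

| | Averaging | Result |
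|---|---|---|
| [10] | common distribution | monotonicity suffices |
| [3, 9, 16] | a given orthogonal projection | weakened monotonicity suffices |
| [7] | player-specific | experiments with two firms |
| **this paper** | **player-specific** | **necessary and sufficient condition for each condition number** |

Our contributions are as follows.

- For every profile of positive probabilities and every $\kappa\ge1$, we decide whether progressive hedging converges on all solvable $\kappa$-conditioned problems (Theorem 3.4).
- For the linear–quadratic market of [7], we locate the threshold at $1+4/\sqrt N+O(1/N)$ (Theorem 4.5). The counterexamples need $N\ge6$ and have a unique equilibrium. They also defeat the variants of [3, 9] with relaxation parameters in $(0,2]$.
- For even $N\ge6$ and suitable fixed costs, we realize the probabilities in these counterexamples as worst cases in a common Kullback–Leibler ball (Corollary 5.1).

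The positive results combine known tools: Spingarn's theorem [15], Rosen's weighting of players [13], and Gustafson's operator angles [6]. The main work lies in the converses.

Section 2 introduces the model and the algorithm. Section 3 proves the general threshold, Section 4 treats the Cournot–Nash competition, and Section 5 returns to ambiguity sets. Section 6 concludes.

**Notations:** We write $\mathbf 1$ for the all-ones vector, $\mathcal N_C$ for the normal cone of $C$, and $\operatorname{adj}$ for the adjugate matrix. Further, $[t]_+=\max(t,0)$, and $x\perp y$ means $x^\top y=0$.

## 2 Two-stage games with player-specific probabilities

### 2.1 Model and algorithm

There are players $j=1,\dots,N$ and scenarios $k=1,\dots,K$. We use the following objects.

- $P=(P_{jk})$ is a *belief profile*: $P_{jk}>0$ and $\sum_kP_{jk}=1$. Its $j$th row is $P_j$.
- $x=(x_j)_j$ and $y_k=(y_{jk})_j$ are finite-dimensional first- and second-stage decisions.
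- $C_{jk}$ is a nonempty closed convex set of pairs $(x_j,y_{jk})$, and $C_k=\prod_jC_{jk}$.
- $F_k$ is a continuous monotone map on the whole space of pairs $(x,y_k)$.
- $D_k$ is the diagonal matrix that multiplies $x_j$ by $P_{jk}$. Thus $\sum_kD_k=I$.

Let $\mathcal W=\{(w_k)_k:\sum_kD_kw_k=0\}$, and let $V$ be the space of triples $v=(x,y,w)$ with $w\in\mathcal W$. The problem is to find $v\in V$ such that

$$0\in F_k(x,y_k)+(w_k,0)+\mathcal N_{C_k}(x,y_k)\qquad\forall k.\tag{1}$$

For common beliefs, this is the extensive form of [12]. If $F_k$ collects the players' partial gradients of costs that are convex in their own decisions, a solution is a Nash equilibrium of the game in which player $j$ uses $P_j$.

**Algorithm PH.** Choose $(\sigma,\omega,\gamma)\in\Lambda:=(0,\infty)\times(0,2]^2$ and $v^0\in V$. Given $v^\ell=(x,y,w)$, find for each $k$ the unique solution of

$$0\in F_k(\hat x_k,\hat y_k)+(w_k,0)+\sigma(\hat x_k-x,\hat y_k-y_k)+\mathcal N_{C_k}(\hat x_k,\hat y_k).\tag{2}$$

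Put $\bar x=\sum_kD_k\hat x_k$, and define $v^{\ell+1}=(x^+,y^+,w^+)$ by

$$x^+=x+\omega(\bar x-x),\qquad y_k^+=y_k+\omega(\hat y_k-y_k),\qquad w_k^+=w_k+\gamma\sigma(\hat x_k-\bar x).\tag{3}$$

The fixed points are exactly the solutions of (1). We call the case $\omega=\gamma=1$ *standard*. For the market of Section 4, it is Algorithm 2 of [7]. The additional parameters are those of [3, 9].

**Remark 2.1.** In [7], the initial multipliers are required to have zero unweighted sum. Since (3) preserves $\sum_kD_kw_k$, the weighted normalization is the one needed for (1). The choice $w^0=0$ satisfies both.

### 2.2 Spread and condition number

**Definition 2.2.** *Let $\Gamma_{ij}=\max_kP_{ik}/P_{jk}$. The* spread *of $P$ is*

$$\Gamma(P)=\max\,(\Gamma_{j_1j_2}\Gamma_{j_2j_3}\cdots\Gamma_{j_rj_1})^{1/r},$$

*where the maximum is over $r\ge1$ and distinct players $j_1,\dots,j_r$.*

We have $1\le\Gamma(P)\le\max_{i,j}\Gamma_{ij}$, and $\Gamma(P)=1$ exactly when all beliefs coincide.

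**Definition 2.3.** *Let $\kappa\ge1$. Problem (1) is* $\kappa$-conditioned *if, with coordinates grouped by player,*

$$F_k(z)=\big(F^0_{jk}(z_j)\big)_j+T_k^\top G_k(T_kz),$$

*where each $F^0_{jk}$ is continuous and monotone, $T_k=\operatorname{diag}(T_{1k},\dots,T_{Nk})$, and $G_k$ is continuous and satisfies*

$$\langle G_k(u)-G_k(u'),u-u'\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\,\|G_k(u)-G_k(u')\|\,\|u-u'\|\qquad\forall u,u'.\tag{4}$$

Only the coupling between players is restricted. The gradient of a $\mu$-strongly convex function satisfies (4) if it is $\kappa\mu$-Lipschitz. Indeed, its increments obey $(\kappa+1)\mu\langle\Delta G,\Delta u\rangle\ge\kappa\mu^2\|\Delta u\|^2+\|\Delta G\|^2$ by [8, Theorem 2.1.12], and the arithmetic–geometric mean inequality gives (4).

## 3 The convergence threshold

The first lemma is a standard fact about matrix scaling; see, e.g., [14].

**Lemma 3.1.** *There are $c_1,\dots,c_N>0$ with $c_i\Gamma_{ij}\le\Gamma(P)c_j$ for all $i,j$.*

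*Proof.* Give the arc $(i,j)$ the weight $\Gamma_{ij}/\Gamma(P)$. Let $c_j$ be the largest product of weights along a walk ending at $j$, including the empty walk. The maximum exists because no cycle has product greater than one. Appending the arc $(i,j)$ to an optimal walk ending at $i$ gives the inequality. □

Call (1) *homogeneous* if every $F_k$ is linear and every $C_{jk}$ is a subspace. One step of Algorithm PH is then a linear map $J$ on $V$. The next lemma detects its eigenvalues.

**Lemma 3.2.** *Consider a homogeneous problem. For $\nu\ge0$, put*

$$p=\frac{\sigma\nu}{\omega+\nu},\qquad q=\frac{\nu}{\sigma(\gamma+\nu)}.\tag{5}$$

*Let $H_k$ be positive definite matrices such that, for every $x$, some $y$ satisfies*

$$(x,y)\in C_k,\qquad F_k(x,y)+(-H_kx,\,py)\in C_k^\perp.\tag{6}$$

*If $L=\sum_kD_k(I+qH_k)^{-1}(H_k+pI)$ is singular, then $1+\nu$ is an eigenvalue of $J$.*

*Proof.* Take $\bar x\ne0$ with $L\bar x=0$, and define

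$$\tilde w_k=-(I+qH_k)^{-1}(H_k+pI)\bar x,\qquad \hat x_k=\bar x+q\tilde w_k.$$

Then $\tilde w\in\mathcal W$, $\sum_kD_k\hat x_k=\bar x$, and $-H_k\hat x_k=\tilde w_k+p\bar x$. Let $\hat y_k$ correspond to $\hat x_k$ in (6), and put

$$(x,y)=\frac{\omega}{\omega+\nu}(\bar x,\hat y),\qquad w=\frac{\gamma}{\gamma+\nu}\tilde w.$$

By (5), $w_k+\sigma(\hat x_k-x)=\tilde w_k+p\bar x=-H_k\hat x_k$ and $\sigma(\hat y_k-y_k)=p\hat y_k$. Hence $(\hat x_k,\hat y_k)$ solves (2). Substitution in (3) gives $J(x,y,w)=(1+\nu)(x,y,w)$. □

We also need the following classical result.

**Proposition 3.3** (Spingarn [15]). *Let $\mathcal A$ be maximal monotone on a Euclidean space, let $\mathcal S$ be a subspace, and let $\sigma>0$. Suppose that some $(z,w)\in\mathcal S\times\mathcal S^\perp$ satisfies $-w\in\mathcal A(z)$. Then the iteration*

$$\hat z=(I+\mathcal A/\sigma)^{-1}(z-w/\sigma),\qquad z^+=\operatorname{proj}_{\mathcal S}\hat z,\qquad w^+=w+\sigma(\hat z-z^+)$$

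*converges to such a pair from every point of $\mathcal S\times\mathcal S^\perp$.*

**Theorem 3.4.** *Fix a belief profile $P$ and $\kappa\ge1$, and write $\Gamma=\Gamma(P)$.*

*(i) If $(\sqrt\Gamma-1)(\sqrt\kappa-1)\le2$, then the standard algorithm converges to a solution on every solvable $\kappa$-conditioned problem, for all $\sigma>0$ and $v^0\in V$.*

*(ii) Otherwise, there is a homogeneous $\kappa$-conditioned problem whose only solution is $0$ and on which, for every $(\sigma,\omega,\gamma)\in\Lambda$, the iterates are unbounded from all $v^0$ outside some hyperplane of $V$. All players in this problem have the same deterministic, strongly convex quadratic cost.*

*Proof.* Put $\delta=(\Gamma-1)/(\Gamma+1)$ and $\bar h=(\kappa-1)/(\kappa+1)$. The condition in (i) reads $\Gamma(\sqrt\kappa-1)^2\le(\sqrt\kappa+1)^2$. It is therefore equivalent to each of

$$\delta\le\frac{2\sqrt\kappa}{\kappa+1},\qquad \delta^2+\bar h^2\le1,\qquad \bar h\,(\Gamma^{1/2}+\Gamma^{-1/2})\le2.\tag{7}$$

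Take $c$ from Lemma 3.1.

(i) On families $z=(x_{jk},y_{jk})_{j,k}$, use the inner product $\sum_{j,k}c_jP_{jk}z_{jk}^\top z'_{jk}$. Let $\mathcal S$ consist of the families in which $x_{jk}$ does not depend on $k$. Then $\mathcal S^\perp=\mathcal W\times\{0\}$, and the projection onto $\mathcal S$ is the averaging step. The normal cone of $C=\prod_{j,k}C_{jk}$ is unaffected by the weights.

For fixed $k$, the numbers $c_jP_{jk}$ lie within a factor $\Gamma$ of one another. We may thus write $c_jP_{jk}=\bar c_k(1+\delta_{jk})$ with $\bar c_k>0$ and $|\delta_{jk}|\le\delta$. Let $\Delta$ denote increments between two points, and put $u=T_kz_k$. Since the maps $F^0_{jk}$ are monotone and $T_k$ is block diagonal,

$$\sum_jc_jP_{jk}\langle\Delta F_{jk},\Delta z_{jk}\rangle\ge\bar c_k\big(\langle\Delta G_k,\Delta u\rangle-\delta\|\Delta G_k\|\|\Delta u\|\big)\ge0,$$

where the last step uses (4) and (7). Hence $F=(F_k)_k$ is monotone in the weighted inner product. It is continuous and everywhere defined, so $F+\mathcal N_C$ is maximal monotone. Proposition 3.3 applies.

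(ii) Relabel the players so that the cycle $1,\dots,r$ attains $\Gamma$, and read its indices modulo $r$. Since $\Gamma>1$, we have $r\ge2$. Let scenario $k_i$ attain $\Gamma_{i,i+1}$. The inequalities $c_i\Gamma_{i,i+1}\le\Gamma c_{i+1}$ multiply to an equality, so each is an equality. Thus

$$c_iP_{ik_i}=\Gamma d_i,\qquad\text{where } d_i:=c_{i+1}P_{i+1,k_i}.$$

As (7) fails, we can choose $h\in(0,\bar h]$ so that $\theta=h(\Gamma^{1/2}+\Gamma^{-1/2})$ satisfies $\theta\cos(2\pi/r)<2<\theta$.

Give every player a scalar $x_j$, and give each player $i\le r$ two second-stage variables $y_i',y_i''$. The common cost is

$$\tfrac12\|x\|^2+\tfrac12y^\top Qy,\qquad y^\top Qy=\sum_{i=1}^r\big((y_i')^2-2h\,y_i'y_{i+1}''+(y_{i+1}'')^2\big),$$

and $F_k$ is its gradient. The Hessian has eigenvalues $1$ and $1\pm h$, so the problem is $\kappa$-conditioned. For a parameter $\tau>0$, the constraints in scenario $k$ are

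$$y_i'=\tau(\Gamma d_i)^{-1/2}x_i,\qquad y_{i+1}''=\tau d_i^{-1/2}x_{i+1}\qquad\text{if }k=k_i,$$

and $y_i'=y''_{i+1}=0$ if $k\ne k_i$. Each constraint involves one player. Write them as $y=U_kx$. Then (6) holds with $H_k=I+U_k^\top(Q+pI)U_k$.

Let $L(\nu)$ be the matrix of Lemma 3.2. Direct computation gives

$$\operatorname{diag}(c)L(0)=\operatorname{diag}(c)+\tau^2\operatorname{diag}(Z,0),\qquad (Zx)_i=2x_i-h\Gamma^{1/2}x_{i+1}-h\Gamma^{-1/2}x_{i-1}.$$

The $r\times r$ circulant $Z$ has the eigenvalue $2-\theta<0$. Its other eigenvalues have real parts $2-\theta\cos(2\pi l/r)>0$, for $1\le l<r$. Hence $\det Z<0$, and we fix $\tau$ so large that $\det L(0)<0$.

A solution of (1) has $y_k=U_kx$ and $w_k=-(I+U_k^\top QU_k)x$. Then $w\in\mathcal W$ gives $L(0)x=0$, so the solution is $0$.

As $\nu\to\infty$, we have $(p,q)\to(\sigma,1/\sigma)$, and therefore $L(\nu)\to\sigma I$. Thus $\det L(\nu)=0$ for some $\nu>0$, and $J$ has the eigenvalue $1+\nu>1$. The iterates are unbounded unless $v^0$ is annihilated by a corresponding left eigenvector. □

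Letting $\kappa\to\infty$ shows that monotonicity in every scenario guarantees convergence only when all beliefs coincide.

## 4 Application to Cournot–Nash competition

The example above has unbounded feasible sets and specially chosen recourse constraints. We now turn to the market of [7, Section 5], with any number of firms. Here the iteration is piecewise affine, so an unstable eigenvalue alone does not rule out convergence: a projection might place the iterate exactly on the stable subspace.

### 4.1 Model and a family of markets

Firm $j$ installs capacity $x_j\ge0$ at cost $\frac12a_jx_j^2+b_jx_j$, up to a constant. In scenario $k$ it produces $y_{jk}\in[0,x_j]$ and earns

$$\Big(\alpha_k-\beta_k\sum_iy_{ik}\Big)y_{jk}-\tfrac12\eta_{jk}y_{jk}^2-\zeta_{jk}y_{jk}-s_{jk}.\tag{8}$$

All data are positive, and $\alpha_k>\beta_k$. Put $A=\operatorname{diag}(a_j)$ and $\Pi_k=\operatorname{diag}_j(\eta_{jk})+\beta_k(I+\mathbf 1\mathbf 1^\top)$. The equilibrium conditions are

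$$\begin{aligned}
0\le x&\perp Ax+b-\textstyle\sum_kD_k\lambda_k\ge0,\\
0\le y_k&\perp\Pi_ky_k+\lambda_k+\zeta_k-\alpha_k\mathbf 1\ge0&&\forall k,\\
0\le\lambda_k&\perp x-y_k\ge0&&\forall k.
\end{aligned}\tag{9}$$

As in [7], the *residual* is the Euclidean norm of the componentwise minimum of the two sides of (9), and $\lambda_k$ is treated as a second-stage variable. Thus $C_{jk}=\mathbb R^3_+$ and

$$F_k(x,y,\lambda)=(Ax+b-\lambda,\ \Pi_ky+\lambda+\zeta_k-\alpha_k\mathbf 1,\ x-y).$$

Averaging the first rows of (1) gives (9). Conversely, a solution of (9) solves (1) with $w_k=\lambda_k-\sum_lD_l\lambda_l$. The coupling $\beta_k(I+\mathbf 1\mathbf 1^\top)$ has eigenvalues in $[\beta_k,(N+1)\beta_k]$, so every market is $(N+1)$-conditioned.

A solution always exists. To see this, cap capacities at a level above $\max_k\alpha_k/\min_ja_j$. The resulting compact concave game has an equilibrium by [13, Theorem 1]. Its optimality conditions give $\lambda_{jk}\le\alpha_k$ whenever $x_j>0$, so the cap does not bind.

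For $n=\lfloor N/2\rfloor$, define

$$\Gamma_N^-=\left(\frac{\sqrt{N+1}+1}{\sqrt{N+1}-1}\right)^2,\qquad \Gamma_N^+=\min_{t\in\{2,\dots,n-1\}}\frac{n(t+1)}{(t-1)(n-t)}\quad(N\ge6).$$

Fix $N\ge6$, $\Gamma>\Gamma_N^+$, and a minimizing $t$. Put $\bar\delta=(\Gamma-1)/(\Gamma+1)$ and

$$g(\delta)=(1+\delta)(t-1-\eta)\frac{n-t}{n}-(1-\delta)(t+1+\eta).$$

Since $\Gamma>\Gamma_N^+$, we can fix $\eta\in(0,1)$ so small that $\bar g:=g(\bar\delta)>0$. The function $g$ is increasing.

Form two groups $\mathcal G_+$ and $\mathcal G_-$ of $n$ firms, each indexed by $\mathbb Z_n$. If $N$ is odd, one firm is left over. Let $e$ be the vector equal to $\pm1$ on $\mathcal G_\pm$ and $0$ on the leftover firm. There are $2n+2$ scenarios, each with a set $S_k$ of *active* firms (Table 2). The number $m\in(0,\frac12)$ is arbitrary, and $\pi_0\in(0,\frac14)$ will be fixed in Lemma 4.3.

**Table 2: The scenarios**

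| $k$ | $S_k$ | $\bar P_k$ | $\beta_k$ |
|---|---|---|---|
| $(\pm,i)$, $i\in\mathbb Z_n$ | both groups, except firms $i,\dots,i+t-1$ of $\mathcal G_\mp$ | $m/(2n)$ | $2/m$ |
| $\ast$ | both groups | $\pi_0$ | $\bar g/(2\pi_0(1+\eta))$ |
| $\circ$ | the leftover firm, if any | $1-m-\pi_0$ | $1$ |

The beliefs depend on $\delta\in[0,\bar\delta]$. A firm in $\mathcal G_\pm$ assigns $(1-\delta)\bar P_k$ to $k=(\pm,i)$ and $(1+\delta)\bar P_k$ to $k=(\mp,i)$. All other $P_{jk}$ equal $\bar P_k$. Hence $\Gamma(P)=(1+\delta)/(1-\delta)$.

Let $\tilde\Pi_k$ be $\Pi_k$ with the rows and columns outside $S_k$ set to zero. For $\varepsilon\in[0,1]$, define

$$a_j=a:=\bar g/2+\varepsilon,\qquad \eta_{jk}=\eta\beta_k,\qquad M=aI+\sum_kD_k\tilde\Pi_k.$$

For $x^*\in(1,2)^N$ and a large $R$, set

$$\alpha_k=R+1,\qquad \zeta_{jk}=\begin{cases}1,&j\in S_k,\\R+2,&j\notin S_k,\end{cases}\qquad b=R\chi-Mx^*,$$

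where $\chi_j=\sum_{k:j\in S_k}P_{jk}$. Once $\pi_0$ is fixed, we choose one $R$ such that

$$R>\beta_k,\qquad R>(\tilde\Pi_kx^*)_j,\qquad RP_{jk}>(Mx^*)_j\tag{10}$$

for all $j,k,\delta,\varepsilon,x^*$. Every firm is active somewhere, so $b>0$. The fixed costs $s_{jk}$ play no role until Section 5.

The design resembles a classical negative-resistance oscillator. Disagreement creates negative curvature in the direction $e$. The rare scenario $\ast$ restores positive curvature, but the iteration responds to that scenario too slowly.

**Lemma 4.1.** *The matrix $M$ is symmetric and positive definite on $e^\perp$, and $Me=(\varepsilon+\bar g-g(\delta))e$.*

*Proof.* Two firms from different groups are both active in $n-t$ scenarios of each sign and in scenario $\ast$. Hence every entry of the two off-diagonal group blocks is $2(n-t)/n+\pi_0\beta_\ast$. Firms within a group share their beliefs, so each diagonal group block is $aI$ plus a positive semidefinite matrix. These two blocks are equal and circulant. The leftover firm forms a separate positive $1\times1$ block.

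It follows that $M$ is symmetric. The indicator of $\mathcal G_+\cup\mathcal G_-$ is an eigenvector with a positive eigenvalue. The vectors with zero sum on each group form an invariant subspace, on which $M$ is positive definite. Together these span $e^\perp$.

Finally, $\sum_{j\in S_k}e_j=\pm t$ for $k=(\pm,i)$. For $j\in\mathcal G_+$, this gives

$$(Me)_j=a+(1-\delta)(1+\eta+t)+(1+\delta)\frac{n-t}{n}(1+\eta-t)+\frac{\bar g}2=\varepsilon+\bar g-g(\delta).$$

The other group is symmetric. □

Define the *reduced problem* by replacing $C_{jk}$ with $\mathbb R^3$ for $j\in S_k$, and with $\mathbb R\times\{(0,0)\}$ otherwise. Its iteration is an affine map

$$v\mapsto Jv+Bb+u.\tag{11}$$

Here $J$ is the iteration of its homogeneous version, and $u$ comes from the constants $\zeta_k-\alpha_k\mathbf 1$. The equation $v=Jv+Bb$ says that $y_k$ agrees with $x$ on $S_k$ and vanishes elsewhere, that $\lambda_k=-\tilde\Pi_kx$, and that $w_k=\lambda_k-ax-b$. Since $w\in\mathcal W$, for every vector $b$,

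$$v\mapsto x\ \text{ is a bijection from }\{v:v=Jv+Bb\}\text{ onto }\{x:Mx+b=0\}.\tag{12}$$

**Lemma 4.2.** *If $\varepsilon>0$, the market has a unique solution $v^*$, and its capacity vector is $x^*$. Near $v^*$, one step of Algorithm PH is given by (11).*

*Proof.* Let $(x,y,\lambda)$ solve (9). For $j\notin S_k$, the expression complementary to $y_{jk}$ is at least $1$, so $y_{jk}=0$.

Suppose that $x_j>0$. If $\lambda_{jk}>0$, then $y_{jk}=x_j>0$, so $j\in S_k$ and $\lambda_{jk}\le R$. If $\lambda_{jk}=0$ for some $k$ with $j\in S_k$, then (10) gives

$$\sum_lP_{jl}\lambda_{jl}\le R(\chi_j-P_{jk})<b_j,$$

which contradicts the first line of (9). Hence $y_{jk}=x_j$ whenever $j\in S_k$. This also holds when $x_j=0$.

Consequently, $\lambda_{jk}\ge R-(\tilde\Pi_kx)_j$ for $j\in S_k$ and $\lambda_{jk}\ge0$ otherwise, with equality in both cases if $x_j>0$. Substitution in the first line of (9) yields

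$$0\le x\perp M(x-x^*)\ge0.\tag{13}$$

Thus $(x-x^*)^\top M(x-x^*)\le0$. Since $M$ is positive definite by Lemma 4.1, $x=x^*$. This determines $y$, $\lambda$ and $w_k=\lambda_k-ax^*-b$. By (10), these values do form a solution.

At $v^*$, all capacities are positive, and so are $y_{jk}$ and $\lambda_{jk}$ for $j\in S_k$. For $j\notin S_k$, both variables vanish and their complementary expressions are positive. The solution of (2) is continuous in $v$, so this pattern persists near $v^*$. □

**Lemma 4.3.** *Let $\delta=\bar\delta$. There are $\pi_0$ and $\varepsilon_0\in(0,1)$ with the following property. For every $(\sigma,\omega,\gamma)\in\Lambda$, the map $J$ has an eigenvalue $\mu(\varepsilon)$ that is real-analytic on $[0,\varepsilon_0)$, with $\mu(0)=1$ and $\mu(\varepsilon)>1$ for $\varepsilon>0$.*

*Proof.* Let $I_k$ be the coordinate projection onto $S_k$, and put $W_k=\tilde\Pi_k+pI_k$. For the homogeneous reduced problem, the second-stage rows of (6) read $\lambda=-W_ky$ and $I_kx=y-p\lambda$. Hence (6) holds with

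$$H_k=aI+W_k(I+pW_k)^{-1}.$$

Regard the matrix $L$ of Lemma 3.2 as a function of independent variables $(\varepsilon,p,q)$. It is analytic near the origin. It commutes with the cyclic shift of either group and with the exchange of the groups, because these operations permute the scenarios. Therefore $Le=f(\varepsilon,p,q)e$ for an analytic scalar function $f$. By Lemma 4.1, $f(\varepsilon,0,0)=\varepsilon$.

At the origin,

$$\partial_pL=\sum_kD_k(I+I_k-\tilde\Pi_k^2),\qquad \partial_qL=-\sum_kD_k(aI+\tilde\Pi_k)^2.$$

We have $D_\ast=\pi_0I$ and $\tilde\Pi_\ast e=(\bar g/(2\pi_0))e$, and all other scenarios contribute bounded terms as $\pi_0\downarrow0$. Thus both $\partial_pf$ and $\partial_qf$ equal $-\bar g^2/(4\pi_0)+O(1)$ at the origin. Fix $\pi_0$ so that both are less than $-1$. Then fix $\varepsilon_0\in(0,1)$ so that $f$ is analytic and both inequalities hold on $[-\varepsilon_0,\varepsilon_0]^3$. Neither choice involves $(\sigma,\omega,\gamma)$.

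Now let $p$ and $q$ be given by (5). They vanish at $\nu=0$ and have positive derivatives, and $p+q\to\sigma+1/\sigma\ge2$ as $\nu\to\infty$. Let $\nu_1$ satisfy $p+q=\varepsilon_0$. For $0\le\varepsilon<\varepsilon_0$, the function $\nu\mapsto f(\varepsilon,p,q)$ has a negative derivative on $[0,\nu_1]$. It equals $\varepsilon$ at $0$ and is at most $\varepsilon-\varepsilon_0<0$ at $\nu_1$.

Its unique zero $\nu(\varepsilon)$ in this interval vanishes only for $\varepsilon=0$. By the implicit function theorem, it is analytic, including at $\varepsilon=0$. Lemma 3.2 gives the eigenvalue $\mu(\varepsilon)=1+\nu(\varepsilon)$. □

**Lemma 4.4.** *Let $\varepsilon>0$. If $(x^\ell,y^\ell,\lambda^\ell)$ converges, then $v^\ell\to v^*$.*

*Proof.* Let $(x,y,\lambda)$ be the limit. By (3), $(\bar x^\ell,\hat y^\ell,\hat\lambda^\ell)$ has the same limit. The first row of (2) gives

$$\hat x^\ell_{jk}=\frac{[\hat\lambda^\ell_{jk}+\sigma x^\ell_j-b_j-w^\ell_{jk}]_+}{a+\sigma}.$$

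These numbers are nonnegative and have bounded weighted averages, so they are bounded. Hence $w^\ell$ is bounded below. It is then bounded, because $w^\ell\in\mathcal W$.

If $x_j=0$, then $\hat x^\ell_{jk}\to0$ by nonnegativity. If $x_j>0$, put $\xi=\lambda_{jk}+\sigma x_j-b_j$. Then $w_{jk}^{\ell+1}=\varphi(w_{jk}^\ell)+o(1)$, where

$$\varphi(w)=w+\gamma\sigma\Big(\frac{[\xi-w]_+}{a+\sigma}-x_j\Big).$$

The point $w^\circ=\xi-(a+\sigma)x_j<\xi$ is fixed by $\varphi$, and

$$\varphi(w)-w^\circ=\Big(1-\frac{\gamma\sigma}{a+\sigma}\vartheta(w)\Big)(w-w^\circ),$$

where $\vartheta(w)\in(0,1]$ is bounded away from zero on bounded sets. Since $\gamma\sigma/(a+\sigma)<2$, the absolute value of the first factor is uniformly less than one along the sequence. Thus $w^\ell_{jk}\to w^\circ$ and $\hat x^\ell_{jk}\to x_j$.

In both cases $\hat x_k^\ell\to x$. The last two rows of (2) therefore give the last two lines of (9) in the limit. The first-row inequalities of firm $j$ are eventually equalities if $x_j>0$. Averaging them with $P_j$ eliminates $w^\ell$ and gives the first line of (9). By Lemma 4.2, $x=x^*>0$. Hence every $w^\ell_{jk}$ converges, with limit $w^\circ=w^*_{jk}$. □

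### 4.2 The threshold for $N$ firms

**Theorem 4.5.** *Consider Algorithm PH applied to (9).*

*(i) If $\Gamma(P)\le\Gamma_N^-$, the standard algorithm converges to a solution on every $N$-firm market, for all $\sigma>0$ and $v^0\in V$.*

*(ii) Let $N\ge6$ and $\Gamma>\Gamma_N^+$. There is a market with $\Gamma(P)=\Gamma$, at most $N+2$ scenarios and a unique solution, on which $(x^\ell,y^\ell,\lambda^\ell)$ fails to converge for every rational tuple $(\sigma,\omega,\gamma,v^0)\in\Lambda\times V$, and for almost every real one.*

*(iii) Let $N\ge6$, $\Gamma>\Gamma_N^+$ and $\sigma>0$. There are a market with $\Gamma(P)\le\Gamma$ and a unique solution, and a starting point, such that every iterate of the standard algorithm has residual at least $1$.*

*Both $\Gamma_N^-$ and $\Gamma_N^+$ equal $1+4/\sqrt N+O(1/N)$.*

*Proof.* (i) Apply Theorem 3.4(i) with $\kappa=N+1$.

(ii) Take $\delta=\bar\delta$, and take $\pi_0,\varepsilon_0$ from Lemma 4.3. The markets are parametrized by the nonempty open set

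$$\Omega=\{(\varepsilon,b):0<\varepsilon<\varepsilon_0,\ b=R\chi-M(\varepsilon)x^*,\ x^*\in(1,2)^N\}.$$

Fix $(\sigma,\omega,\gamma,v^0)$. We claim that $v^\ell\to v^*$ only on a null subset of $\Omega$.

Put $\Phi(\varepsilon)=\operatorname{adj}(\mu(\varepsilon)I-J(\varepsilon))$. This matrix is analytic and satisfies $\Phi J=\mu\Phi$. By (12) and Lemma 4.1, $I-J(0)$ has a one-dimensional kernel. Hence $\ker\Phi(0)$ is the range of $I-J(0)$. The equation $M(0)x+e=0$ has no solution, because $M(0)$ is symmetric and annihilates $e$. Using (12) again, we obtain

$$\Phi(0)B(0)e\ne0.\tag{14}$$

Suppose that $v^\ell\to v^*$. By Lemma 4.2, $\Phi(v^{\ell+1}-v^*)=\mu\Phi(v^\ell-v^*)$ for all large $\ell$. As $\mu>1$, this forces $\Phi(v^\ell-v^*)=0$ for some $\ell$. Since $v^*$ is a fixed point of (11), it follows that

$$\Phi\big((\mu-1)v^\ell+Bb+u\big)=0.\tag{15}$$

Each subproblem (2) is a linear complementarity problem whose matrix has a positive definite symmetric part. All its principal submatrices are therefore invertible. Once the supports of the subproblem solutions in the first $\ell$ steps are specified, we have

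$$v^\ell=X(\varepsilon)b+u'(\varepsilon),$$

where $X$ and $u'$ are rational functions without poles on $[0,\varepsilon_0)$. There are countably many choices of $\ell$ and of the supports.

For each choice, (15) is an affine equation in $b$ with coefficient matrix $\Phi((\mu-1)X+B)$. This matrix is analytic in $\varepsilon$. At $\varepsilon=0$ it equals $\Phi(0)B(0)$, whatever the supports are, and it is nonzero by (14). It thus vanishes for at most countably many $\varepsilon$. For every other $\varepsilon$, equation (15) confines $b$ to a hyperplane. This proves the claim.

The iterates are continuous in all parameters, so convergence is a Borel condition. By Fubini's theorem, for almost every $(\varepsilon,b)\in\Omega$, convergence occurs only for a null set of tuples $(\sigma,\omega,\gamma,v^0)$. Removing countably many further null subsets of $\Omega$ excludes all rational tuples. Lemma 4.4 now gives (ii).

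(iii) Take $\pi_0,\varepsilon_0$ from Lemma 4.3. Fix $\omega=\gamma=1$, $\varepsilon\in(0,\varepsilon_0)$ and $x^*$, and let $\delta$ vary in $[0,\bar\delta]$. If we parametrize $\mathcal W$ by omitting one scenario, $J$ is a matrix depending continuously on $\delta$. By Lemma 4.1 and (12), it never has the eigenvalue $1$.

At $\delta=0$, Theorem 3.4(i), applied to the homogeneous reduced problem, gives $J^\ell\to0$. At $\delta=\bar\delta$, the spectral radius exceeds $1$ by Lemma 4.3. Hence, for some $\delta$, there is an eigenvalue $\mu\ne1$ with $|\mu|=1$.

Let $v=(x,y,\lambda,w)$ be a complex eigenvector, so that $(\bar x,\hat y,\hat\lambda)=\mu(x,y,\lambda)$. The vectors $y_k$ and $\lambda_k$ vanish outside $S_k$, and the second row of (2) gives

$$\lambda_k=-(\tilde\Pi_k+pI)y_k,\qquad p=\sigma(1-1/\mu).\tag{16}$$

Suppose that $y=0$. Then $\lambda=0$. For $j\in S_k$, the third and first rows of (2) give $\hat x_{jk}=0$ and $w_{jk}=\sigma x_j$. The update of $w$ gives $(2\mu-1)x_j=0$, so $x=0$. For $j\notin S_k$, it gives $\mu w_{jk}=aw_{jk}/(a+\sigma)$. Hence $w=0$, a contradiction. Therefore $y\ne0$.

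If $\mu=-1$, choose $v$ real. Otherwise $p$ is not real. In that case, for any unit complex number $z$ with $\operatorname{Re}(zy)=0$, equation (16) gives $\operatorname{Re}(z\lambda)=\operatorname{Im}(p)\operatorname{Im}(zy)\ne0$. In both cases, the vectors $\operatorname{Re}(\mu^\ell(x,y,\lambda))$ lie in a compact set not containing $0$.

For small $\tau>0$, Lemma 4.2 shows that $v^*+\tau\operatorname{Re}(\mu^\ell v)$ is an orbit of the algorithm. The residual is continuous and vanishes only at the solution of (9), so it has a positive lower bound on this orbit. Multiplying $\alpha$, $\zeta$, $b$ and $v^0$ by a large constant multiplies the solution, the orbit and the residuals by that constant. This proves (iii).

Finally, the expansion of $\Gamma_N^-$ is immediate. Taking $t=\lfloor\sqrt N\rfloor$ gives $\Gamma_N^+\le1+4/\sqrt N+O(1/N)$, and (i)–(ii) give $\Gamma_N^+\ge\Gamma_N^-$. □

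The threshold lies between $4.90$ and $9$ for six firms, and between $1.490$ and $1.525$ for one hundred firms. For a duopoly, convergence is guaranteed up to spread $7+4\sqrt3$. The markets in (ii) and (iii) are easy to solve by other means, since (13) is the optimality condition of a strictly convex quadratic program.

## 5 Consequences for Kullback–Leibler ambiguity sets

In [7], the beliefs are worst-case distributions in balls defined by $\mathbb D_{\rm KL}(Q\|P_0)=\sum_kQ_k\log(Q_k/P_{0k})$. Giving all firms the same small ball does not prevent the failure.

**Corollary 5.1.** *Let $N\ge6$ be even and $\rho>0$. The markets in Theorem 4.5(ii) and (iii) can be chosen together with a distribution $P_0$ so that the following holds. For any prescribed production plan $y$, there are positive fixed costs $s_{jk}$ for which each $P_j$ is the unique minimizer of firm $j$'s expected profit at $y$ over $\{Q:\mathbb D_{\rm KL}(Q\|P_0)\le\rho\}$.*

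*Proof.* Choose $m$ in Table 2 with $m\log2<\rho$. Then

$$\mathbb D_{\rm KL}(P_j\|\bar P)=\tfrac m2\big((1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\big)<\rho.$$

Move $P_0$ along the segment from $\bar P$ toward the point mass at $\circ$. The divergence $\mathbb D_{\rm KL}(P_j\|P_0)$ is continuous, is independent of $j$ by symmetry, and tends to infinity. Fix $P_0$ where it equals $\rho$.

Choose $s_{jk}$ so that the profit (8) at $y$ equals $-C-\log(P_{jk}/P_{0k})$, with $C$ large enough that all $s_{jk}$ are positive. For $Q$ in the ball, the expected profit is

$$-C-\mathbb D_{\rm KL}(Q\|P_0)+\mathbb D_{\rm KL}(Q\|P_j)\ge-C-\rho,$$

with equality exactly at $Q=P_j$. The fixed costs appear neither in (9) nor in the algorithm. □

Two choices of $y$ are of interest.

- If $y$ is the equilibrium production, each firm's strategy and its belief form a saddle point. The solution of (9) is then a two-stage distributionally robust Nash equilibrium. The inner loop fails although it is given the exact worst-case distributions of that equilibrium.
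- If $y$ is the initial production, the first outer step of [7, Algorithm 1] selects $P$. In case (ii), the first inner loop fails to converge from the zero starting point. In case (iii), started from the stated $v^0$, it never meets a residual tolerance below $1$.

Line 2 of that algorithm is printed with $\arg\max$, whereas the equilibrium condition (37) of [7] has $\arg\min$. We follow the latter. Reversing the sign of the logarithm in the proof covers the printed version.

## 6 Conclusion

We determined exactly which belief profiles guarantee convergence of progressive hedging on $\kappa$-conditioned two-stage problems. For the linear–quadratic Cournot–Nash competition, the tolerable spread is $1+4/\sqrt N+O(1/N)$. Beyond $\Gamma_N^+$, even a unique equilibrium does not ensure convergence.

Three questions remain. 1) Our market bounds differ by $O(1/N)$, and we have no market counterexample for $N\le5$, which includes the duopoly tested in [7]. 2) Our markets use scenario-dependent production costs and a rare scenario with steep demand. We do not know the threshold when only demand is uncertain. 3) Our positive results concern fixed beliefs, so they do not establish convergence of the outer loop of [7].
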